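\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dS}{\mathbb{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\GS}{\mathsf{GS}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{Superconvergence for tensors: extreme eigenvalues in the \\ free central limit and Mar\v{c}enko--Pastur theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The free central limit theorem and the Mar\v{c}enko--Pastur theorem for symmetric tensors concern sums of trace invariants. We prove corresponding theorems for the extreme eigenvalues.
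First, we consider a sum of independent, centered, rotation invariant tensors of order $p$ with injective norms at most $R$. Its expected largest eigenvalue differs from that of the Gaussian tensor with the same covariance by at most $C_pR$. This holds in every dimension $N\geq3$, for any number of summands and under any deterministic deformation.
Next, we give explicit limits for both extreme eigenvalues of a Gaussian Wishart tensor of even order $2q\geq4$ with $k\sim tN$ samples. The smallest eigenvalue is the least-squares residual on the sphere of $k$ random homogeneous equations of degree $q$. Its limit, which we also obtain for sub-Gaussian entries, is positive exactly when $t>1$ and is equivalent to $e^{-2}(t-1)^2q^{-1/(t-1)}$ as $t\downarrow1$.
\end{abstract}

\section{Introduction}

The two basic limit theorems of free probability locate the edges of the spectrum as well as its bulk. Voiculescu \cite{Voi} proved that a sum of free centered variables bounded by $R$ has norm at most $2\sigma+R$, where $2\sigma$ is the norm of the semicircular variable with the same variance. Convergence of the edges in the free central limit theorem is part of the \emph{superconvergence} of Bercovici and Voiculescu \cite{BV}. It passes to sums of randomly rotated matrices \cite{CM}, and a general non-asymptotic comparison with Gaussian matrices is given in \cite{BvH}. Likewise, the extreme eigenvalues of a Wishart matrix converge to the ends of the Mar\v{c}enko--Pastur law \cite{Gem,Sil,BY}.

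For tensors, freeness and free cumulants were developed in \cite{BB,KMW}. Bonnin \cite{Bon} constructed a tensorial free convolution on the moments introduced by Gurau \cite{Gur}, and gave a free central limit theorem and a Mar\v{c}enko--Pastur theorem in every order. One stated motivation is the study of deformed models in high-dimensional statistics, which depends on the extreme eigenvalues. In order $p\geq3$, however, these moments are not power sums of eigenvalues. For an individual tensor they need not be the moments of any probability measure \cite{JKM}.

The purpose of this paper is to find the extreme eigenvalues in both limit theorems. Our contributions are as follows.
\begin{itemize}
\item[-] We prove a two-sided tensor version of Voiculescu's inequality for bounded, centered, rotation invariant summands. The error has the optimal order and does not depend on the dimension.
\item[-] We deduce the limit of the largest eigenvalue in the central limit theorem for $k$ rotated copies of a bounded tensor, with rate $k^{-1/2}$.
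\item[-] We determine the lower edge of a Wishart tensor of even order with sub-Gaussian entries. For Gaussian entries the same argument also gives the upper edge.
\end{itemize}
We first fix the vocabulary.

\paragraph{Eigenvalues of a tensor.} Let $\dS$ be the unit sphere of $\dR^N$, $N\geq3$, with uniform probability measure $dx$. All tensors are real. We identify a symmetric tensor $T$ of order $p\geq2$ with the homogeneous polynomial
$$T(x)=\sum_{i_1,\ldots,i_p}T_{i_1,\ldots,i_p}x_{i_1}\cdots x_{i_p}.$$
A real number $\lambda$ is an \emph{eigenvalue} if $\nabla T(x)=p\lambda x$ for some $x\in\dS$. The extreme eigenvalues and the \emph{injective norm} are
$$\lmax(T)=\max_{\dS}T,\qquad \lmin(T)=\min_{\dS}T,\qquad \|T\|=\max_{\dS}|T|.$$
The Wigner and Wishart tensors of \cite{Bon} have to be multiplied by $N^{p/2-1}$ for these quantities to be of order one. We use this scaling throughout.

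\paragraph{Invariant tensors.} For an orthogonal matrix $U$, let $T\circ U$ be the tensor $x\mapsto T(Ux)$. A random symmetric tensor is \emph{invariant} if $T\circ U$ has the law of $T$ for every $U\in SO(N)$. On the sphere we have $T=\sum_jT^{(j)}$, where $T^{(j)}$ is a spherical harmonic of degree $j\leq p$ and $j\equiv p\pmod2$. We set
$$v_j(T)=N\int T^{(j)}(x)^2dx,\qquad v(T)=\sum_{j\geq1}v_j(T).$$

\subsection{Main results}

\begin{theorem}[Voiculescu's inequality for tensors]\label{thm:comp}
For every $p\geq2$ there is a constant $C_p$ with the following property. Let $N\geq3$ and $k\geq1$. Let $T_1,\ldots,T_k$ be independent invariant tensors of order $p$ with $\dE T_i=0$ and $\|T_i\|\leq R$ almost surely. Let $S=\sum_iT_i$, and let $G$ be the centered Gaussian symmetric tensor with the covariance of $S$. Then, for every deterministic symmetric tensor $A$ of order $p$,
$$\big|\dE\lmax(A+S)-\dE\lmax(A+G)\big|\leq C_pR.$$
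More generally, $|\dE F(S)-\dE F(G)|\leq C_pR$ for every free energy
$$F(T)=\frac1\beta\log\int e^{\beta T(x)}\mu(dx),$$
where $\beta>0$ and $\mu$ is a nonzero finite measure on $\dS$.
\end{theorem}

The order of the error cannot be improved. Take $k=1$ and $T_1=\pm u^{\otimes p}$, with a uniform sign and $u$ uniform on $\dS$. Then $R=1$ and $\dE\lmax(S)\geq1/2$, while $\dE\lmax(G)\to0$ as $N\to\infty$.

Upper bounds for injective norms of sums of random tensors, up to constants or dimensional factors, are given in \cite{BGJLR,ACS}. Universality of the limiting largest eigenvalue is known for tensors with independent entries \cite{SS}. Here the entries of a summand are strongly dependent, and $k$ may be much smaller than $N$.

The proof uses the interpolation proof of the Sudakov--Fernique inequality \cite{Cha} with a Stein kernel, as done on Wiener space in \cite{NPV}. The new point is that the kernel is compared with the covariance \emph{relative to the Gaussian metric}. This removes all dependence on $\beta$ and $N$.

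\paragraph{Central limit theorem.} For a polynomial $\xi(r)=\sum_{j\geq1}c_jr^j$ with $c_j\geq0$, put
$$\GS(\xi)=\inf_\phi\ \frac12\Big[\xi'(0)\phi(0)+\int_0^1\Big(\xi''(r)\phi(r)+\frac1{\phi(r)}\Big)dr\Big],$$
where $\phi$ runs over the positive, concave, nonincreasing functions on $[0,1]$. By \cite{CS,JT}, the expected maximum on $\dS$ of the centered Gaussian field with covariance $\xi(x\cdot y)/N$ converges to $\GS(\xi)$.

\begin{corollary}[Superconvergence in the free CLT]\label{cor:clt}
Let $A_N$ be deterministic symmetric tensors of order $p$ with $\|A_N\|\leq R$, $\int A_N(x)dx=0$ and $v_j(A_N)\to c_j$ for each $j$. Let $U_1,\ldots,U_k$ be independent Haar orthogonal matrices, and put $S_{N,k}=k^{-1/2}\sum_iA_N\circ U_i$ and $\xi(r)=\sum_jc_jr^j$. Then
$$\dE\big|\lmax(S_{N,k})-\GS(\xi)\big|\leq\frac{C_pR}{\sqrt k}+\varepsilon_N,$$
where $\varepsilon_N\to0$ does not depend on $k$. The same holds for $-\lmin(S_{N,k})$ and $\|S_{N,k}\|$.
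\end{corollary}

\begin{remark}
The limiting moments in \cite{Bon} depend only on the variance of the summands. The limiting edge depends on each $c_j$. For $p=4$, the polynomials $r^2$ and $r^4$ give the same variance, but $\GS(r^2)=\sqrt2$ and $\GS(r^4)\geq\int_0^1\sqrt{12}\,r\,dr=\sqrt3$.

For even $p$ the rate $k^{-1/2}$ is attained. Indeed, the tensors $(x\cdot Mx)|x|^{p-2}$ reduce to matrices. For those, the limiting edge is $2\sqrt{\kappa_2}+\kappa_3\kappa_2^{-1}k^{-1/2}+O(1/k)$ in terms of the free cumulants of $M$.
\end{remark}

Theorem \ref{thm:comp} also covers sums of rank one tensors, a model left aside in \cite{Bon}. The order of their norm is known \cite{ACS}. We obtain the leading constant of the largest eigenvalue when $k\gg N^{p-1}$.

\begin{corollary}\label{cor:rank}
Let $u_1,\ldots,u_k$ be independent and uniform on $\dS$. Let $\xi_p(r)$ be the covariance of $Z^p$ and $Z'^p$, for standard Gaussian variables $Z,Z'$ with correlation $r$. As $N\to\infty$, uniformly in $k$,
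$$\dE\lmax\Big(\sum_{i=1}^k\big(u_i^{\otimes p}-\dE u_i^{\otimes p}\big)\Big)=\big(\GS(\xi_p)+o(1)\big)\sqrt{\frac k{N^{p-1}}}+O(1).$$
\end{corollary}

\paragraph{Wishart tensors.} Let $p=2q$ with $q\geq2$. Let $X_1,\ldots,X_k\in(\dR^N)^{\otimes q}$ have i.i.d. entries of a fixed law with mean $0$ and variance $1$. Up to normalization, the Wishart tensor of \cite{Bon} is the symmetrization $\cW$ of $\frac1N\sum_iX_i\otimes X_i$, that is,
$$\cW(x)=\frac1N\sum_{i=1}^k\big(X_i\cdot x^{\otimes q}\big)^2.$$
Assume that $k/N\to t\in(0,\infty)$. Define
\begin{equation}\label{eq:K}
K(z,m)=\int_0^1\Big[\frac1{z+mu}+\frac t{1-qz-mu}\Big]du=\frac1m\Big[\log\frac{z+m}z+t\log\frac{1-qz}{1-qz-m}\Big],
\end{equation}
and
$$\lambda_-=\sup\{K(z,m):z,m<0\},\qquad \lambda_+=\inf\{K(z,m):z,m>0,\ qz+m<1\}.$$
For $q=1$, the function $K(z,0)=1/z+t/(1-z)$ is the inverse Cauchy transform of the free Poisson law, and these formulas give the usual edges $(\sqrt t-1)_+^2$ and $(\sqrt t+1)^2$.

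\begin{theorem}[Edges of a Wishart tensor]\label{thm:wish}
Let $q\geq2$ and $k/N\to t\in(0,\infty)$.
\begin{itemize}
\item[(i)] If the entries are sub-Gaussian, then $\lmin(\cW)\to\lambda_-$ in probability.
\item[(ii)] If the entries are Gaussian, then also $\lmax(\cW)\to\lambda_+$ in probability.
\item[(iii)] We have $\lambda_-=0$ for $t\leq1$ and $\lambda_->0$ for $t>1$. As $t\downarrow1$,
$$\lambda_-\sim e^{-2}(t-1)^2\,q^{-1/(t-1)}.$$
\end{itemize}
\end{theorem}

Thus the gap opens at the same ratio as for matrices, but more slowly than any power of $t-1$.

The new statements are those about the lower edge. The number $\lmin(\cW)$ is the least-squares residual of a random polynomial system on the sphere. In the Gaussian case, solutions for $t<1$ are studied in \cite{Sub0,MS}. Such least-squares problems have also been analyzed by non-rigorous methods \cite{Fyo,KD}. We know of no earlier proof of the value of the residual for $t>1$ and $q\geq2$. The recent formula for the spherical perceptron \cite{OAI} concerns functions of linear forms.

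The upper edge is the squared ground state energy of a pure bipartite spherical spin glass. It belongs to the theory of \cite{Sub2,ChM}, and we claim no novelty for its value. We include it because the proof treats both edges at once.

That proof has two halves. We exclude eigenvalues outside $[\lambda_-,\lambda_+]$ by the Kac--Rice formula, following \cite{ABC,McK}. To reach the edges, we show that otherwise the spherical integral of $\cW$ would equal its annealed value, which is the integral of the free Poisson $R$-transform, on a range where this is impossible. This step uses two ideas of Subag \cite{Sub1,Sub3}: many orthogonal replicas in a band, and the link between the ground state of a homogeneous model and its critical temperature. It needs no second moment computation and no Parisi formula.

\subsection{Organization of the paper}
Section \ref{sec:clt} contains the proofs of Theorem \ref{thm:comp} and its corollaries. Section \ref{sec:wish} contains the proof of Theorem \ref{thm:wish}. The letters $c,C$ denote positive constants that may change from line to line. In Section \ref{sec:clt} they depend only on $p$.

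\section{Sums of invariant tensors}\label{sec:clt}

\subsection{Polynomials on the sphere}

\paragraph{Derivatives and nets.} Let $f$ be a homogeneous polynomial of degree $p$. Kellogg's inequality \cite{Kel} states that $|\nabla f|\leq p\|f\|$ on the unit ball. Applying it twice, we get
\begin{equation}\label{eq:kel}
|\nabla f(x)|\leq p\|f\|,\qquad\|\nabla^2f(x)\|_{\rm op}\leq p^2\|f\|\qquad(|x|\leq1).
\end{equation}
We call \emph{kernel} a polynomial $Q(x,y)$ that is homogeneous of degree $p$ in each of $x$ and $y$. We write $\|Q\|=\max_{\dS\times\dS}|Q|$. By \eqref{eq:kel}, the norm of a tensor or of a kernel is at most twice its largest absolute value on a fixed net of $e^{CN}$ points. Hence, if a random tensor or kernel $Q$ satisfies at each point
\begin{equation}\label{eq:net}
\log\dE e^{N\vartheta Q}\leq CN\vartheta^2s^2\ \text{ for }|\vartheta|\leq c/b,\qquad\text{then}\qquad\dE\|Q\|\leq C(s+b).
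\end{equation}
Indeed, Jensen's inequality gives $\dE\|Q\|\leq C(\vartheta^{-1}+\vartheta s^2)$ for $0<\vartheta\leq c/b$.

\paragraph{The Laplacian.} The spherical Laplacian $\Delta$ acts on harmonics of degree $j$ as multiplication by $-\mu_j$, where $\mu_j=j(j+N-2)$. Suppose that $\int f\,dx=0$. We have
$$\int|\nabla f|^2dx=\sum_j(\mu_j+p^2)\int(f^{(j)})^2dx,$$
which lies between $v(f)/2$ and $Cv(f)$. Gaussian hypercontractivity and polar coordinates give $\|h\|_{L^4(\dS)}\leq3^{d/2}\|h\|_{L^2(\dS)}$ for $h$ homogeneous of degree $d$. We apply this to the partial derivatives of $f$ and use \eqref{eq:kel} to obtain
\begin{equation}\label{eq:L4}
\big\||\nabla f|\big\|_{L^4(\dS)}^2\leq Cv(f),\qquad v(f)\leq C\|f\|^2.
\end{equation}

Let $\tilde f=\sum_jf^{(j)}/\mu_j$, extended to a homogeneous polynomial of degree $p$. Then $-\Delta\tilde f=f$, and
\begin{equation}\label{eq:inv}
\|\tilde f\|\leq\frac CN\|f\|,\qquad v(\tilde f)\leq\frac C{N^2}v(f).
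\end{equation}
The second bound is immediate. For the first, note that $\prod_{j=1}^p(1+\Delta/\mu_j)f=0$. Telescoping gives
$$\tilde f=\sum_{j=1}^p\frac1{\mu_j}\prod_{1\leq l<j}\Big(1+\frac\Delta{\mu_l}\Big)f.$$
By \eqref{eq:kel}, the operator $\Delta$ has norm at most $CN$ on tensors of order $p$. Since $\mu_j\geq N-1$, the first bound follows.

\paragraph{Covariances.} Let $P_j$ be the Gegenbauer polynomial of $\dS$ of degree $j$, normalized by $P_j(1)=1$. Laplace's formula reads
\begin{equation}\label{eq:lap}
P_j(r)=\dE\big(r+i\sqrt{1-r^2}\,w_1\big)^j,
\end{equation}
where $w$ is uniform on the unit sphere of $\dR^{N-1}$. If $U$ is Haar distributed on $SO(N)$, the addition formula gives
$$\dE f(Ux)f(Uy)=\frac1N\sum_jv_j(f)P_j(x\cdot y).$$
For $1\leq j\leq p$ with $j\equiv p\pmod 2$, let $G_j$ be independent centered Gaussian tensors of order $p$ with covariances $P_j(x\cdot y)/N$. By \eqref{eq:net}, $\dE\|G_j\|\leq C$.

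For a kernel $Q$, define its increment
$$\square Q(x,y)=Q(x,x)+Q(y,y)-Q(x,y)-Q(y,x).$$

\begin{lemma}\label{lem:incr}
For every kernel $Q$, every $1\leq j\leq p$ with $j\equiv p\pmod2$, and all $x,y\in\dS$,
$$|\square Q(x,y)|\leq C\|Q\|\big(1-P_j(x\cdot y)\big).$$
\end{lemma}
\begin{proof}
Write $r=x\cdot y=\cos\theta$ with $\theta\in[0,\pi]$. For even $p$, both sides are unchanged by $y\mapsto-y$, so we may then assume $r\geq0$. The increment is the double integral of a mixed derivative of $Q$ along a geodesic from $x$ to $y$. Hence $|\square Q|\leq p^2\|Q\|\theta^2$ by \eqref{eq:kel}.

It remains to show that $1-P_j(r)\geq c\theta^2$. This is clear for $j=1$. For $j\geq2$, formula \eqref{eq:lap} gives $|P_j(r)|\leq r^2+(1-r^2)/(N-1)$. Thus $1-P_j(r)\geq(1-r^2)/2$, which suffices when $r\geq0$. If $j$ is odd and $r<0$, Markov's inequality $|P_j'|\leq j^2$ also gives $1-P_j(r)\geq2-j^2(1+r)$. The larger of these two lower bounds is at least $c$.
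\end{proof}

\subsection{The Stein kernel}

Haar measure on $SO(N)$, with the Hilbert--Schmidt metric, satisfies a logarithmic Sobolev inequality with constant $C/N$, see \cite{AGZ}. We use two consequences. A $b$-Lipschitz function $Y$ satisfies $\dE e^{cN(Y-\dE Y)^2/b^2}\leq2$. By \cite{BG}, a smooth function $P$ satisfies $\dE e^{P-\dE P}\leq\dE e^{C|\nabla P|^2/N}$.

\begin{lemma}\label{lem:bern}
Let $P$ be a smooth function on $SO(N)$. Assume that $|\nabla P|\leq Y$, where $Y$ is $b$-Lipschitz and $\|Y\|_{L^4}\leq s$. Then $\log\dE e^{N\vartheta(P-\dE P)}\leq CN\vartheta^2s^2$ for $|\vartheta|\leq c/b$.
\end{lemma}
\begin{proof}
The expectation is at most $\dE e^{aY^2}$, with $a=CN\vartheta^2$. Since $Y^2\leq2s^2+2(Y-\dE Y)^2$, we have $\dE e^{2aY^2}\leq2e^{4as^2}$ in the stated range. By the Cauchy--Schwarz inequality,
$$\dE e^{aY^2}\leq1+a\,\dE\big[Y^2e^{aY^2}\big]\leq1+\sqrt2\,as^2e^{2as^2}\leq e^{4as^2}.\qedhere$$
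\end{proof}

Now fix deterministic tensors $f_1,\ldots,f_k$ with $\int f_i\,dx=0$ and $\|f_i\|\leq R$. Let $U_1,\ldots,U_k$ be independent and Haar distributed on $SO(N)$. Put
$$S=\sum_if_i\circ U_i,\qquad V_j=\sum_iv_j(f_i),\qquad\sigma^2=\sum_jV_j,\qquad G=\sum_j\sqrt{V_j}\,G_j.$$
The tensors $S$ and $G$ have the same covariance
$$\bar\Gamma(x,y)=\frac1N\sum_jV_jP_j(x\cdot y).$$

Let $D_{ab}=x_a\partial_b-x_b\partial_a$, so that $\Delta=\sum_{a<b}D_{ab}^2$. Define the kernels
\begin{align*}
\Gamma_i(x,y)&=\sum_{a<b}D_{ab}\tilde f_i(x)\,D_{ab}f_i(y)\\
&=(x\cdot y)\,\big(\nabla\tilde f_i(x)\cdot\nabla f_i(y)\big)-\big(x\cdot\nabla f_i(y)\big)\big(y\cdot\nabla\tilde f_i(x)\big),
\end{align*}
and $\Gamma(x,y)=\sum_i\Gamma_i(U_ix,U_iy)$. Let $L_{ab}$ be the derivative on $SO(N)$ along left multiplication by the rotations of the $(a,b)$ plane, oriented so that $L_{ab}[f(Ux)]=(D_{ab}f)(Ux)$. By invariance of Haar measure, every smooth $\Psi$ satisfies
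\begin{equation}\label{eq:ibp}
\dE\big[f_i(Ux)\Psi(U)\big]=\sum_{a<b}\dE\big[(D_{ab}\tilde f_i)(Ux)\,L_{ab}\Psi(U)\big].
\end{equation}
The choice $\Psi(U)=f_i(Uy)$ shows that $\dE\Gamma=\bar\Gamma$.

\begin{lemma}\label{lem:kernel}
We have
$$\dE\|G\|\leq C\sigma,\qquad\dE\|S\|\leq C(\sigma+R),\qquad\dE\|\Gamma-\bar\Gamma\|\leq\frac{C(R\sigma+R^2)}N.$$
\end{lemma}
\begin{proof}
The first bound follows from $\dE\|G_j\|\leq C$.

For fixed $x$, the gradient of $U\mapsto f_i(Ux)$ is bounded by $Y=|\nabla f_i(Ux)|$. By \eqref{eq:kel} and \eqref{eq:L4}, Lemma \ref{lem:bern} applies with $b=CR$ and $s^2=Cv(f_i)$. We sum over $i$ by independence, and \eqref{eq:net} gives the second bound.

For fixed $x,y$, the explicit formula for $\Gamma_i$, together with \eqref{eq:kel} and \eqref{eq:inv}, bounds the gradient of $U\mapsto\Gamma_i(Ux,Uy)$ by
$$Y=\frac{CR}N\Big(N|\nabla\tilde f_i(Ux)|+|\nabla f_i(Uy)|\Big).$$
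By \eqref{eq:kel}, \eqref{eq:L4} and \eqref{eq:inv}, Lemma \ref{lem:bern} now applies with $b=CR^2/N$ and $s^2=CR^2v(f_i)/N^2$. We conclude as before.
\end{proof}

\subsection{Proof of Theorem \ref{thm:comp}}

It suffices to treat free energies. The statement on $\lmax$ follows by taking $\mu(dx)=e^{\beta A(x)}dx$ and letting $\beta\to\infty$. Note that $F$ is $1$-Lipschitz for the injective norm and commutes with the addition of a constant function.

\paragraph{Fixed orbits.} We first take $S$ and $G$ as in the previous subsection, independent of each other. If $\sigma\leq R$, Lemma \ref{lem:kernel} gives
$$|\dE F(S)-\dE F(G)|\leq\dE\|S\|+\dE\|G\|\leq CR.$$
Assume now that $\sigma>R$. Since $\square\bar\Gamma=\frac2N\sum_jV_j(1-P_j)$, Lemma \ref{lem:incr} yields
\begin{equation}\label{eq:rel}
|\square\Gamma-\square\bar\Gamma|\leq\zeta\,\square\bar\Gamma\quad\text{on }\dS\times\dS,\qquad\text{where }\zeta=\frac{CN}{\sigma^2}\|\Gamma-\bar\Gamma\|.
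\end{equation}
The variable $\zeta$ is independent of $G$, and $\dE\zeta\leq CR/\sigma$ by Lemma \ref{lem:kernel}.

For $\theta\in[0,\pi/2]$, let $H_\theta=\sin\theta\,S+\cos\theta\,G$ and $\varphi(\theta)=\dE F(H_\theta)$. Write $\langle\cdot\rangle$ for the average over independent points $x,y$ with law proportional to $e^{\beta H_\theta}\mu$. Then
$$\varphi'(\theta)=\cos\theta\,\dE\langle S(x)\rangle-\sin\theta\,\dE\langle G(x)\rangle.$$
Apply \eqref{eq:ibp} in each $U_i$, taking for $\Psi$ the Gibbs density at $x$. After symmetrizing in $x$ and $y$, we get
$$\dE\langle S(x)\rangle=\beta\sin\theta\,\dE\langle\Gamma(x,x)-\Gamma(x,y)\rangle=\frac\beta2\sin\theta\,\dE\langle\square\Gamma\rangle.$$
Gaussian integration by parts, conditionally on the $U_i$, gives
\begin{equation}\label{eq:gibp}
\dE_G\langle G(x)\rangle=\frac\beta2\cos\theta\,\dE_G\langle\square\bar\Gamma\rangle.
\end{equation}
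Therefore $\varphi'(\theta)=\frac\beta2\sin\theta\cos\theta\,\dE\langle\square\Gamma-\square\bar\Gamma\rangle$. We use \eqref{eq:rel}, and then \eqref{eq:gibp} a second time to eliminate $\beta$:
$$|\varphi'(\theta)|\leq\sin\theta\,\dE\big[\zeta\,\dE_G\langle G(x)\rangle\big]\leq\dE\zeta\ \dE\|G\|\leq CR.$$
Integration over $\theta$ proves the claim.

\paragraph{General summands.} The components of degree $0$ of $S$ and $G$ are centered random constants on $\dS$, so they do not contribute to $\dE F$. We remove them, which at most doubles $R$. By invariance, we may write $T_i=f_i\circ U_i$, where the $f_i$ are independent copies of the $T_i$, independent of the Haar matrices $U_i$.

Conditionally on the $f_i$, the previous step compares $S$ with $\sum_j\sqrt{V_j}G_j$. The Gaussian tensor of the theorem is $\sum_j\sqrt{\dE V_j}G_j$. By \eqref{eq:L4}, $V_j$ is a sum of independent variables with values in $[0,CR^2]$. Hence, when $\dE V_j>0$,
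$$\dE\big|\sqrt{V_j}-\sqrt{\dE V_j}\big|\leq\Big(\frac{\mathrm{Var}\,V_j}{\dE V_j}\Big)^{1/2}\leq CR.$$
Since $\dE\|G_j\|\leq C$, the expected injective distance between these two tensors is at most $CR$. This proves the theorem. \qed

\subsection{Proof of the corollaries}

We first check that $V_j\to c_j$ for all $j$ implies
\begin{equation}\label{eq:GS}
\dE\lmax\Big(\sum_j\sqrt{V_j}\,G_j\Big)\longrightarrow\GS\Big(\sum_jc_jr^j\Big).
\end{equation}
Since $\dE\|G_j\|\leq C$, we may replace $V_j$ by $c_j$. By \eqref{eq:lap}, the coefficients of $P_j$ converge to those of $r^j$. The zeros of $1-r^j$ in $[-1,1]$ are simple, and they are also zeros of $1-P_j$. Thus $(1-P_j(r))/(1-r^j)\to1$ uniformly on $(-1,1)$. The Sudakov--Fernique inequality and \cite{CS,JT} then give \eqref{eq:GS}.

\begin{proof}[Proof of Corollary \ref{cor:clt}]
Condition on the determinants of the $U_i$. The summands are then invariant, their norm is at most $R/\sqrt k$, and their covariance is unchanged. Theorem \ref{thm:comp} and \eqref{eq:GS} control the expectation of $\lmax(S_{N,k})$. This eigenvalue is a $pR$-Lipschitz function of $(U_1,\ldots,U_k)$, so its variance is at most $CR^2/N$ by the Poincar\'e inequality. Replacing $A_N$ by $-A_N$ gives the statement on $\lmin$, and hence on the norm.
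\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rank}]
The summands have norm at most $1$. The covariance of one summand, multiplied by $N^p$, is a polynomial in $x\cdot y$ of degree at most $p$. It converges to $\xi_p(x\cdot y)$. Its coefficients in the basis $(P_j)$ therefore converge to those of $\xi_p$ in the basis $(r^j)$. We conclude by Theorem \ref{thm:comp} and \eqref{eq:GS}.
\end{proof}

\section{The edges of a Wishart tensor}\label{sec:wish}

In this section, constants may depend on $q$, $t$ and the law of the entries. We write
$$\cW(x)=|g(x)|^2,\qquad g(x)=\frac1{\sqrt N}\big(X_i\cdot x^{\otimes q}\big)_{i\leq k}\in\dR^k,\qquad\|g\|=\max_{\dS}|g|.$$
Kellogg's inequality, applied to $y\cdot g$, shows that $g$ is $q\|g\|$-Lipschitz on the unit ball. For unit vectors $x,y$, the variable $\sqrt N\,y\cdot g(x)$ is uniformly sub-Gaussian. A union bound over a net gives
\begin{equation}\label{eq:norm}
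\dP(\|g\|\geq u)\leq e^{-cNu^2}\qquad(u\geq C).
\end{equation}
Parts (i) and (ii) of Theorem \ref{thm:wish} follow from the next three propositions. Part (iii) is proved in Section \ref{sec:K}.

\begin{proposition}\label{prop:out}
For Gaussian entries and $\varepsilon>0$, with probability tending to one, $\lmin(\cW)\geq\lambda_--\varepsilon$ and $\lmax(\cW)\leq\lambda_++\varepsilon$.
\end{proposition}

\begin{proposition}\label{prop:in}
For Gaussian entries and $\varepsilon>0$, with probability tending to one, $\lmin(\cW)\leq\lambda_-+\varepsilon$ and $\lmax(\cW)\geq\lambda_+-\varepsilon$.
\end{proposition}

\begin{proposition}\label{prop:univ}
For sub-Gaussian entries, $\lmin(\cW)$ has the same limit in probability as for Gaussian entries.
\end{proposition}

\subsection{The function $K$}\label{sec:K}

Letting $z\to-\infty$ shows that $\lambda_-\geq0$. If $t\leq1$ and $z,m<0$, the integrand in \eqref{eq:K} is negative, so $\lambda_-=0$. If $t>1$, then $K(-1,m)>0$ for $m$ sufficiently negative, so $\lambda_->0$.

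\begin{lemma}\label{lem:opt}
Let $\lambda_*=\lambda_+$, or let $t>1$ and $\lambda_*=\lambda_-$. The extremum defining $\lambda_*$ is attained at a point $(z,m)$, and
\begin{equation}\label{eq:crit}
q\lambda_*z(z+m)=1,\qquad\lambda_*(1-qz)(1-qz-m)=t.
\end{equation}
\end{lemma}
\begin{proof}
Extend $K$ to $m=0$ by the integral formula. On the domain of $\lambda_+$, the function $K$ tends to $+\infty$ as $z\to0$ or $qz+m\to1$. On the domain of $\lambda_-$, it has a nonpositive upper limit at infinity, and it tends to $-\infty$ as $z\to0$ with $m$ bounded. So the extremum is attained if we allow $m=0$.

Suppose that it is attained with $m=0$. The equation $\partial_zK=0$ gives $qt/(1-qz)^2=1/z^2$, and hence
$$\partial_mK(z,0)=\frac12\Big[\frac t{(1-qz)^2}-\frac1{z^2}\Big]=-\frac{q-1}{2qz^2}<0.$$
This contradicts optimality in both cases.

The optimizer is therefore a critical point of $m(K-\lambda_*)$. The two derivatives give
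$$qt\,z(z+m)=(1-qz)(1-qz-m),\qquad\lambda_*=\frac1{z+m}+\frac t{1-qz-m},$$
and \eqref{eq:crit} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wish}(iii)]
Only the asymptotic formula remains. Put $\varepsilon=t-1$, $z=-a$, $m=-b$ and $a'=1+qa$. Then
$$bK=\varepsilon\log b+\log a-t\log a'+\mathcal E,\qquad\mathcal E=t\log\Big(1+\frac{a'}b\Big)-\log\Big(1+\frac ab\Big)\in\Big[0,\frac{ta'}b\Big].$$
If $\mathcal E$ is omitted, the best choice of $a$ is $1/(q\varepsilon)$. Maximizing in $b$ then gives the value
$$\lambda_0=e^{-1}t^{-t/\varepsilon}\varepsilon^2q^{-1/\varepsilon}\sim e^{-2}\varepsilon^2q^{-1/\varepsilon}.$$
The same computation shows that $\lambda_0\leq\lambda_-\leq\lambda_0e^{\mathcal E/\varepsilon}$, with $\mathcal E$ evaluated at the optimizer of $K$.

At this optimizer, \eqref{eq:crit} gives $\frac{a'}a\cdot\frac{a'+b}{a+b}=qt$. The first factor exceeds $q$, so the second is less than $t$. Hence
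$$0<bK=\varepsilon\log\Big(1+\frac b{a'}\Big)+\log\frac{a'+b}{a+b}-\log\frac{a'}a<\varepsilon\log\Big(1+\frac b{a'}\Big)-\log\frac qt.$$
So $a'/b$ is exponentially small in $1/\varepsilon$, and $\mathcal E/\varepsilon\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:out}}

For $t\leq1$ there is nothing to prove about $\lmin$. Let $t>1$. If $\min_\dS|g|\leq\delta$ and $\|g\|\leq C$, then $|g|\leq C\delta$ at some point of a $\delta$-net. This has probability at most $(3/\delta)^N(C\delta)^k$, which tends to $0$ for small $\delta$.

In view of this and of \eqref{eq:norm}, it suffices to exclude local maxima with value in a compact interval $I\subset(\lambda_+,\infty)$, and local minima with value in a compact interval $I\subset(0,\lambda_-)$. We set $\tau=1$ and $\lambda_*=\lambda_+$ in the first case, and $\tau=-1$ and $\lambda_*=\lambda_-$ in the second. Let $\mathcal N_I$ be the number of these local extrema.

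\paragraph{The Kac--Rice formula.} At a fixed $x\in\dS$, the value $g(x)$ and the first and second Euclidean derivatives of $g$ along $x^\perp$ are independent. Given $|g(x)|^2=\lambda$, the spherical gradient of $\cW/2$ is centered Gaussian with covariance $q\lambda\,\mathrm{Id}/N$. Given also that this gradient vanishes, the spherical Hessian has the law of
$$H_\lambda=qJ^\top J+\sqrt{q(q-1)\lambda}\,Y-q\lambda\,\mathrm{Id}.$$
Here $J$ is a $(k-1)\times(N-1)$ matrix of independent centered Gaussians of variance $1/N$, and $Y$ is an independent GOE matrix with off-diagonal variance $1/N$. The Kac--Rice formula \cite{AT} gives
\begin{equation}\label{eq:KR}
\dE\mathcal N_I\leq\mathrm{vol}(\dS)\int_I\Big(\frac N{2\pi q\lambda}\Big)^{\frac{N-1}2}\dE\big[|\det H_\lambda|\mathbf 1_{\tau H_\lambda\preceq0}\big]\chi(\lambda)\,d\lambda,
\end{equation}
where $\chi$ is the density of $|g(x)|^2$. Only the Gaussian version of the formula is needed. Indeed, the critical points of $\cW$ with value $\lambda>0$ correspond to those of the Gaussian field $y\cdot g(x)$ on $\dS\times S^{k-1}$ with value $\sqrt\lambda$, and a Schur complement gives \eqref{eq:KR}.

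Let $\lambda_N\to\lambda\in I$. By asymptotic freeness \cite{AGZ}, the spectral distribution of $H_{\lambda_N}$ converges to the compactly supported law $\rho_\lambda$ with $R$-transform
$$\mathcal R_\lambda(y)=\frac{qt}{1-qy}+q(q-1)\lambda y-q\lambda.$$
For large $L$, the norms of $J$ and $Y$ are at most $L$ outside an event of probability $e^{-cL^2N}$. After truncating the singular values of $J$ at $L$, Gaussian concentration shows that a fixed deviation of the spectral distribution has probability $O(e^{-c_LN^2})$. Also $\dE\det H_{\lambda_N}^2\leq e^{CN}$, so these events can be discarded by the Cauchy--Schwarz inequality. Since $\log|\cdot|$ is upper semicontinuous,
\begin{equation}\label{eq:det}
\limsup_{N\to\infty}\frac1N\log\dE\big[|\det H_{\lambda_N}|\mathbf 1_{\tau H_{\lambda_N}\preceq0}\big]\leq\int\log|u|\,\rho_\lambda(du).
\end{equation}
Moreover, the left side is $-\infty$ unless $\rho_\lambda$ is carried by $\{\tau u\leq0\}$.

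\paragraph{The exponent.} Assume that $\rho_\lambda$ is carried by this half-line. For $y<1/q$, put
$$\psi_\lambda(y)=1+y\mathcal R_\lambda(y)=1+\frac{qty}{1-qy}-q\lambda y\big(1-(q-1)y\big).$$
For $\tau w>0$, the Cauchy transform $y=\int(w-u)^{-1}\rho_\lambda(du)$ satisfies $wy=\psi_\lambda(y)$, by analytic continuation from large $|w|$. Hence, as $w$ goes from $\tau\infty$ to $0$, the value $y$ moves monotonically from $0$ to the first zero $y_\lambda$ of $\psi_\lambda$ in the direction $\tau$. We also have
$$\int\log|w-u|\,\rho_\lambda(du)=wy-1-\log|y|-\int_0^y\mathcal R_\lambda,$$
because both sides have derivative $y$ in $w$ and their difference vanishes at infinity. Letting $w\to0$ evaluates the right side of \eqref{eq:det}.

By Stirling's formula, the other factors in \eqref{eq:KR} have exponential rate
$$\frac12\big[1-\log(q\lambda)+t+t\log(\lambda/t)-\lambda\big].$$
The total rate at $\lambda$ is therefore at most $\Sigma(\lambda,y_\lambda)$, where
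$$2\Sigma(\lambda,y)=\ell(q\lambda y^2)-t\,\ell\Big(\frac{\lambda(1-qy)^2}t\Big),\qquad\ell(u)=u-1-\log u.$$
By compactness of $I$, the following lemma shows that $\dE\mathcal N_I\to0$, which proves the proposition.

\begin{lemma}
If $\lambda>0$ and $\tau(\lambda-\lambda_*)>0$, then $\psi_\lambda$ has a first zero $y_\lambda$ in the direction $\tau$, and $\Sigma(\lambda,y_\lambda)<0$.
\end{lemma}
\begin{proof}
Let $(z,m)$ be the optimizer of Lemma \ref{lem:opt}. Both coordinates have sign $\tau$. Substituting \eqref{eq:crit}, we find
$$\psi_{\lambda_*}(z)=0,\qquad2\Sigma(\lambda_*,z)=m\big(K(z,m)-\lambda_*\big)=0.$$
The function $\psi_\lambda$ is strictly convex and $\psi_\lambda(0)=1$. The derivative $\partial_\lambda\psi_\lambda(z)$ has sign $-\tau$, so $\psi_\lambda(z)<0$. Thus $y_\lambda$ is a simple zero between $0$ and $z$, and $\psi_\lambda<0$ between $y_\lambda$ and $z$. Since $\partial_y\Sigma=-\psi_\lambda(y)/y$, we get $\Sigma(\lambda,y_\lambda)\leq\Sigma(\lambda,z)$. In particular, the upper limit of $\Sigma(\lambda,y_\lambda)$ as $\lambda\to\lambda_*$ is at most $0$.

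It remains to show that $\Sigma(\lambda,y_\lambda)$ strictly decreases as $\lambda$ moves away from $\lambda_*$. Write $y=y_\lambda$ and define $m'$ by $q\lambda y(y+m')=1$. The equation $\psi_\lambda(y)=0$ becomes $\lambda(1-qy)(1-qy-m')=t$. Hence
$$2\frac d{d\lambda}\Sigma(\lambda,y_\lambda)=\frac{q\lambda y^2-1-\lambda(1-qy)^2+t}\lambda=-m'=-\frac{1-q\lambda y^2}{q\lambda y}.$$
At the first zero, the derivative of $\psi_\lambda(y)/y=1/y+\mathcal R_\lambda(y)$ is nonpositive. So $1/y^2\geq\mathcal R_\lambda'(y)>q(q-1)\lambda$. As $q\geq2$, this gives $q\lambda y^2<1$. The derivative above therefore has sign $-\tau$, as required.
\end{proof}

\subsection{Proof of Proposition \ref{prop:in}}

We begin with two lemmas. The first finds many orthogonal replicas inside an arbitrary measure. The second bounds their weight.

\paragraph{Orthogonal replicas.} Fix an integer $n<N$. For $r\in[0,1]$, $e\in\dS$ and $\eta>0$, let $B_\eta(r,e)$ be the set of $(x^1,\ldots,x^n)\in\dS^n$ for which there are orthonormal vectors $w^1,\ldots,w^n\in e^\perp$ with
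$$\big|x^a-\sqrt r\,e-\sqrt{1-r}\,w^a\big|\leq\eta\qquad(a=1,\ldots,n).$$

\begin{lemma}\label{lem:pure}
For all $n$ and $\eta>0$ there is $c(n,\eta)>0$ with the following property. For every $N>n$ and every probability measure $\mu$ on $\dS$, there are $r$ and $e$ such that
$$\iint(x\cdot x')^2\mu(dx)\mu(dx')\leq r+\eta,\qquad\mu^{\otimes n}\big(B_\eta(r,e)\big)\geq c(n,\eta).$$
\end{lemma}
\begin{proof}
Let $\varepsilon>0$. For a set $E$ of positive measure, let $u_E$ be the barycenter of $\mu(\cdot\mid E)$. Choose $E$ maximizing $|u_E|^2+\varepsilon\log\mu(E)$ up to an error $\varepsilon$. Comparison with $\dS$ gives $\mu(E)\geq e^{-1-1/\varepsilon}$. Write $u=u_E=\sqrt r\,e$, and let $h$ be any unit vector.

For $s\geq0$, the barycenter of a cap $\{\pm x\cdot h\geq s\}$ has norm at least $s$. By the choice of $E$, its measure is at most $\exp((r+\varepsilon-s^2)/\varepsilon)$. Hence $\int(x\cdot h)^2d\mu\leq r+3\varepsilon$. This gives the first claim when $3\varepsilon\leq\eta$.

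Next, split $E$ according to the sign of $(x-u)\cdot h$. Let $\pi_\pm$ be the relative masses of the two parts and $u_\pm$ their barycenters. By the choice of $E$, we have $|u_\pm|^2+\varepsilon\log\pi_\pm\leq|u|^2+\varepsilon$. Averaging gives $\sum_\pm\pi_\pm|u_\pm-u|^2\leq2\varepsilon$, and therefore
$$\int|(x-u)\cdot h|\,\mu(dx\mid E)\leq\sqrt{2\varepsilon}.$$
Now sample $x^1,\ldots,x^n$ independently from $\mu(\cdot\mid E)$. With probability at least $1/2$, all the numbers $|(x^a-u)\cdot e|$ and $|(x^a-u)\cdot(x^b-u)|$, $a\neq b$, are at most $Cn^2\sqrt\varepsilon$. The projections of the $x^a$ on $e^\perp$ then have Gram matrix $(1-r)\mathrm{Id}+O_n(\sqrt\varepsilon)$. Their polar decomposition provides the vectors $w^a$, with an error $O_n(\varepsilon^{1/4})$. It remains to take $\varepsilon$ small in terms of $n$ and $\eta$.
\end{proof}

For small $\eta$, fix a set $\mathcal D_\eta$ of pairs $(r,e)$ by taking $\arccos\sqrt r$ and $e$ in $\eta$-nets. For large $N$ it has at most $(4/\eta)^N$ elements. Every $B_\eta(r,e)$ is contained in some $B_{3\eta}(r',e')$ with $(r',e')\in\mathcal D_\eta$ and $|r-r'|\leq\eta$. Put
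$$s_1(r)=qr^{q-1}(1-r),\qquad s_2(r)=1-r^q-s_1(r)\in[0,1].$$

\begin{lemma}\label{lem:band}
Let $\beta>-1$, let $\eta$ be small and let $n=\lceil\eta^{-2}\rceil$. With probability tending to one, for all $(r,e)\in\mathcal D_\eta$,
\begin{multline*}
\frac2{nN}\log\int_{B_{3\eta}(r,e)}e^{-\frac{\beta N}2\sum_a\cW(x^a)}dx^1\cdots dx^n\\
\leq\log(1-r+6\eta)-t\log\big(1+\beta(1-r^q)\big)-\frac{\beta r^q\,\cW(e)}{1+\beta s_2(r)}+C_\beta\eta.
\end{multline*}
\end{lemma}
\begin{proof}
Fix $(r,e)$. Choose the frame $(w^a)$ as a measurable function of $(x^a)$, and let $\hat x^a=\sqrt r\,e+\sqrt{1-r}\,w^a$. Expand
$$g(\hat x^a)=\gamma+L^a+Q^a,\qquad\gamma=r^{q/2}g(e),\qquad L^a=r^{(q-1)/2}\sqrt{1-r}\,Dg(e)w^a.$$
The vector $Q^a$ collects the terms of degree at least $2$ in $w^a$. The corresponding components of the tensors $(\hat x^a)^{\otimes q}$ are mutually orthogonal. Hence $g(e),L^1,Q^1,\ldots,L^n,Q^n$ are independent. The coordinates of $L^a$ and $Q^a$ are independent centered Gaussians with variances $s_1/N$ and $s_2/N$.

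Put $b=\beta/(1+\beta s_2)$ and
$$\mathcal I(r,e)=\int_{B_{3\eta}(r,e)}\exp\Big(N\sum_a\Big[-\frac\beta2|g(\hat x^a)|^2+b\,\gamma\cdot L^a\Big]\Big)dx^1\cdots dx^n.$$
On the event $\|g\|\leq C$, we have $|\cW(x^a)-\cW(\hat x^a)|\leq C\eta$. By orthonormality of the $w^a$, we also have $|\sum_aL^a|\leq C\sqrt n\leq Cn\eta$. On this event, the integral in the lemma is therefore at most $e^{C_\beta nN\eta}\mathcal I(r,e)$.

Integrating first over $Q^a$ and then over $L^a$, we find
\begin{align*}
\dE\Big[e^{-\frac{\beta N}2|\gamma+L^a+Q^a|^2+Nb\,\gamma\cdot L^a}\Bigm|g(e)\Big]
&=(1+\beta s_2)^{-k/2}\,e^{-\frac{bN}2|\gamma|^2}\,\dE e^{-\frac{bN}2|L^a|^2}\\
&=\big(1+\beta(1-r^q)\big)^{-k/2}e^{-\frac{bN}2r^q\cW(e)}.
\end{align*}
For $s\geq0$, the cap $\{x\cdot e\geq s\}$ has measure at most $(1-s^2)^{(N-1)/2}$. So $B_{3\eta}(r,e)$ has measure at most $(1-r+6\eta)^{n(N-1)/2}$.

By Markov's inequality and a union bound, with probability tending to one,
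$$\mathcal I(r,e)\leq(5/\eta)^N\,\dE[\mathcal I(r,e)\mid g(e)]\qquad\text{for all }(r,e)\in\mathcal D_\eta.$$
Since $n^{-1}\log(5/\eta)\leq C\eta$, the lemma follows.
\end{proof}

\paragraph{The spherical integral.} For $\beta>-1$, let
$$Z(\beta)=\int e^{-\beta N\cW(x)/2}dx,\qquad\Phi(\beta)=-\frac t2\log(1+\beta),\qquad\delta_N(\beta)=\Phi(\beta)-\frac1N\dE\log Z(\beta).$$
Write $\langle\cdot\rangle$ for the average over independent points $x,x'$ with density $e^{-\beta N\cW/2}/Z(\beta)$. Gaussian integration by parts gives
$$(1+\beta)\,\dE\langle\cW(x)\rangle=\frac kN+\beta\,\dE\big\langle(x\cdot x')^q\,g(x)\cdot g(x')\big\rangle.$$
Using $q\geq2$ and \eqref{eq:norm}, we deduce that, on compact subsets of $(-1,\infty)$,
\begin{equation}\label{eq:deriv}
|\delta_N'(\beta)|=\frac12\Big|\dE\langle\cW(x)\rangle-\frac t{1+\beta}\Big|\leq C\,\dE\langle(x\cdot x')^2\rangle+o(1).
\end{equation}

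\begin{proof}[Proof of Proposition \ref{prop:in}]
The square roots of the two extreme eigenvalues are $N^{-1/2}$-Lipschitz functions of the Gaussian entries, so they concentrate. If the proposition fails, then along a subsequence one of the following holds in probability:
$$\lmin(\cW)\to\lambda>\lambda_-,\qquad\text{or}\qquad\lmax(\cW)\to\lambda<\lambda_+.$$
Let $\mathcal B=[0,\infty)$ in the first case and $\mathcal B=(-1,0]$ in the second. In both cases, for $\beta\in\mathcal B$,
\begin{equation}\label{eq:hyp}
\min_{e\in\dS}\beta\,\cW(e)\longrightarrow\beta\lambda\qquad\text{in probability}.
\end{equation}
Fix a compact interval $\mathcal B_0\subset\mathcal B$ containing $0$. Constants may now depend on $\mathcal B_0$ and $\lambda$. Define
$$\Theta(\beta,r)=\log(1-r)+t\log\frac{1+\beta}{1+\beta(1-r^q)}-\frac{\beta r^q\lambda}{1+\beta s_2(r)}.$$
We claim that
\begin{equation}\label{eq:Theta}
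\Theta(\beta,r)\leq-cr\qquad(\beta\in\mathcal B_0,\ 0\leq r<1).
\end{equation}

For $\beta\neq0$ and $0<r<1$, set
$$m=-\frac{\beta r^q}{1+\beta s_2(r)},\qquad z=\frac{1-r}r\,m.$$
Then
$$\frac z{z+m}=1-r,\qquad1-qz=\frac{1+\beta(1-r^q)}{1+\beta s_2(r)},\qquad1-qz-m=\frac{1+\beta}{1+\beta s_2(r)}>0.$$
It follows that
$$\Theta(\beta,r)=m\big(\lambda-K(z,m)\big).$$
In the first case, $z,m<0$ and $K(z,m)\leq\lambda_-<\lambda$. In the second, $z,m>0$ and $K(z,m)\geq\lambda_+>\lambda$. So $\Theta<0$ for $r>0$, and this is also true for $\beta=0$. Uniformly on $\mathcal B_0$, we have $\Theta\to-\infty$ as $r\to1$. We also have $\Theta=-r+O(r^2)$ as $r\to0$, because $q\geq2$. Compactness gives \eqref{eq:Theta}.

Replacing $\log(1-r)$ by $\log(1-r+6\eta)$ turns \eqref{eq:Theta} into the bound $-cr+6\sqrt\eta$, for $\eta$ small and all $r\in[0,1]$. This is clear for $r\leq1-\sqrt\eta$. For larger $r$, the logarithm is at most $\log(7\sqrt\eta)$ and the other terms are bounded.

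Now apply Lemma \ref{lem:pure} to the Gibbs measure and pass to a point $(r,e)$ of $\mathcal D_\eta$. For this point, $\langle(x\cdot x')^2\rangle\leq r+2\eta$, and the integral in Lemma \ref{lem:band} is at least $c(n,\eta)Z(\beta)^n$. That lemma and \eqref{eq:hyp} give, with probability tending to one,
$$\frac1N\log Z(\beta)\leq\Phi(\beta)-c\,\langle(x\cdot x')^2\rangle+C\sqrt\eta.$$
The left side is uniformly integrable by \eqref{eq:norm}. Taking expectations, and then $\eta$ arbitrarily small, we get
$$c\,\dE\langle(x\cdot x')^2\rangle\leq\delta_N(\beta)+o(1).$$
With \eqref{eq:deriv}, this yields $|\delta_N'|\leq C|\delta_N|+o(1)$ on $\mathcal B_0$, where the error is bounded and tends to $0$ for each $\beta$. Since $\delta_N(0)=0$, Gronwall's lemma and dominated convergence show that $\delta_N\to0$ on $\mathcal B_0$. The same then holds on all of $\mathcal B$.

On the other hand, \eqref{eq:hyp} gives $\frac1N\dE\log Z(\beta)\leq-\beta\lambda/2+o(1)$. We conclude that
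$$\beta\lambda\leq t\log(1+\beta)\qquad\text{for all }\beta\in\mathcal B.$$
In the first case $\lambda>0$, and this fails as $\beta\to\infty$. In the second case it fails as $\beta\to-1$. This contradiction proves the proposition.
\end{proof}

\subsection{Proof of Proposition \ref{prop:univ}}

As in \cite{SS}, we separate the few large coordinates of $x$ from the others. Fix $0<\delta<\eta<1$ and put $\beta=\eta^{-1}\log(3/\eta)$. Take an $\eta$-net of $\dS$ with at most $(3/\eta)^N$ points. For each point $x$ of the net, let $I=\{j:|x_j|>\delta\}$, so that $|I|\leq\delta^{-2}$. Round the coordinates in $I$ towards $0$ to multiples of $\delta^2$. This moves $x$ by at most $\delta$.

Group the resulting points into classes $\mathcal C$ according to $I$ and the restriction $x_I$. There are at most $N^{C(\delta)}$ classes. Put
$$F_{\mathcal C}=-\frac1{\beta N}\log\sum_{x\in\mathcal C}e^{-\beta N|g(x)|^2}.$$
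By \eqref{eq:norm}, with probability tending to one,
\begin{equation}\label{eq:classes}
\big|\lmin(\cW)-\min_{\mathcal C}F_{\mathcal C}\big|\leq C\eta.
\end{equation}

\paragraph{Concentration.} Let $\gamma_i(x)=X_i\cdot x^{\otimes q}$, and let $\langle\cdot\rangle_i$ be the Gibbs average on $\mathcal C$ with the $i$-th sample removed. Restoring this sample increases $F_{\mathcal C}$ by $-(\beta N)^{-1}\log Y_i$, where
$$Y_i=\big\langle e^{-\beta\gamma_i(x)^2}\big\rangle_i,\qquad0\leq-\log Y_i\leq\beta\langle\gamma_i(x)^2\rangle_i.$$
By Jensen's inequality, $\langle\gamma_i^2\rangle_i$ is uniformly sub-exponential conditionally on the other samples. Bernstein's inequality for martingale differences gives
$$\dP\big(|F_{\mathcal C}-\dE F_{\mathcal C}|\geq\eta\big)\leq2e^{-c\eta^2N}.$$
So \eqref{eq:classes} also holds with $\dE F_{\mathcal C}$ in place of $F_{\mathcal C}$.

\paragraph{Replacement.} Fix a class. For one sample $X_i$ after another, replace the entries with index outside $I^q$ by independent standard Gaussians. For $x\in\mathcal C$, the coefficients of these entries in $\gamma_i(x)$ are at most $\delta$ in absolute value, and their squares sum to at most $1$.

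The power $Y_i^l$ is an average of $\exp(-\beta\sum_{a\leq l}\gamma_i(x^a)^2)$ over points $x^1,\ldots,x^l$ whose law does not depend on $X_i$. By Lindeberg's argument, the replacement changes $\dE Y_i^l$ by at most $C_{l,\beta}\delta$. Since $Y_i\in(0,1]$ and $\log Y_i$ is uniformly integrable, polynomial approximation shows that $\dE\log Y_i$ changes by $o_\delta(1)$. Here $o_\delta(1)\to0$ as $\delta\to0$ with $\eta$ fixed, uniformly in $N$, $i$ and $\mathcal C$. Thus $\dE F_{\mathcal C}$ changes in total by $o_\delta(1)$.

After the replacement, $g(x)=g(x_I)+g'(x)$ on $\mathcal C$. The vector $g(x_I)$ is the same for the whole class. The field $g'$ is Gaussian, independent of $g(x_I)$, and invariant in law under $O(k)$. So $\dE F_{\mathcal C}$ depends on $g(x_I)$ only through the law of its norm. This norm is $\sqrt t\,|x_I|^q+o(1)$ in $L^2$, uniformly in the class, both for the given entries and for Gaussian ones. Changing $g(x_I)$ from $b$ to $b'$ changes $F_{\mathcal C}$ by at most
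$$|b-b'|\big(|b|+|b'|+2\max_{\mathcal C}|g'|\big),$$
and the last factor is bounded in $L^2$.

Hence $\dE F_{\mathcal C}$ differs from its Gaussian value by $o_\delta(1)+o(1)$, uniformly in $\mathcal C$. We apply \eqref{eq:classes} to both models and let $N\to\infty$, then $\delta\to0$, then $\eta\to0$. This proves Proposition \ref{prop:univ} and completes the proof of Theorem \ref{thm:wish}. \qed

\begin{remark}
We have not treated the upper edge for non-Gaussian entries, nor the Wishart tensors of odd order defined in \cite{Bon}. The latter have the form $g(x)\cdot h(x)$, with $g$ and $h$ of different degrees. The analogue of Lemma \ref{lem:band} then involves $|g(e)|$ and $|h(e)|$ as well as $g(e)\cdot h(e)$, so a bound on the extreme eigenvalue no longer closes the argument.
\end{remark}

\end{document}
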